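# The price of resonance in learning a robust autoregressive filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Zhang showed that an autoregressive filter of length $r$ can be learned to worst-case ($\mathcal H_\infty$) prediction error $\varepsilon$ from $\tilde O(\kappa^2/\varepsilon^2+r^2)$ rollouts, where $\kappa$ is the gain from noise to output. They conjectured that the dependence on $\kappa$ is necessary. We prove lower bounds against linear predictors of any length, and match them up to constants and an additive polylogarithmic term. With rollouts of length $\Theta(r)$, adaptive or not, the number needed is
$$\min\{\kappa,\varepsilon^{-2}\}^2\,(\varepsilon^{-1}+\log\kappa)^2\,\log r .$$
Thus the conjectured rate is correct up to $\kappa=\varepsilon^{-2}$. Beyond that point it remains correct for predictors of length $r$, but longer predictors beat it by notching out resonances. For nonadaptive inputs we obtain matching bounds at every rollout length $T\ge8r$. If the system is only assumed stable, rollouts much shorter than $r^2$ can be needed in exponential number.

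## 1 Introduction

A learned predictor is robust if it stays accurate on inputs unlike those it was trained on. Resonances make this difficult. A test input can drive a lightly damped mode for as long as it likes, while a training input may miss the frequency or stop before the response builds up.

In this work, we determine how much data this mismatch costs for autoregressive models. The answer depends on a feature that distinguishes prediction from identification: a predictor can suppress a resonance it has not learned, at the price of predicting the noise slightly less well.

### 1.1 Background

Lee and Zhang [LZ19] ask for a predictor whose expected squared error is at most $\varepsilon_1^2$ times the input energy plus $\varepsilon_2^2$ times the elapsed time. They assume that the feedback filter satisfies $\|H^*\|_\infty<1$. Their algorithm uses $\tilde O(\kappa^2/\varepsilon_1^2+r^2)$ rollouts when $\varepsilon_1\le\varepsilon_2$, where $\kappa=\|H^*_{\rm unr}\|_\infty$ is the noise gain. Each rollout has a sinusoidal input fixed in advance, and records $O(r)$ steps after a burn-in.

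They leave a lower bound in terms of $\kappa$ as an open problem. Lower bounds for identification do not supply one, because a single predictor can be accurate for systems that are far apart in $\mathcal H_\infty$.

### 1.2 Our results

All our rollouts start at rest, so any burn-in counts toward the rollout length $T$. For $T=\Theta(r)$ and $\varepsilon_1=\varepsilon_2=\varepsilon$, the optimal number of rollouts is as follows, up to constants and an additive $O(\log^4r)$.

| Noise gain | Predictors of length $r$ | Predictors of any length |
|---|---|---|
| $\kappa\le\varepsilon^{-2}$ | $\kappa^2\varepsilon^{-2}\log r$ | $\kappa^2\varepsilon^{-2}\log r$ |
| $\varepsilon^{-2}\le\kappa\le e^{1/\varepsilon}$ | $\kappa^2\varepsilon^{-2}\log r$ | $\varepsilon^{-6}\log r$ |
| $\kappa\ge e^{1/\varepsilon}$ | $\kappa^2\varepsilon^{-2}\log r$ | $\varepsilon^{-4}\log^2\kappa\,\log r$ |

These lower bounds allow inputs chosen by feedback. The upper bounds use random signs as inputs, and need neither a burn-in nor $r^2$ rollouts.

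Longer rollouts help a nonadaptive learner only up to a point. For $\kappa\ge\varepsilon_2^{-2}$, any $s$ nonadaptive rollouts of length $T$ obey
$$\varepsilon_1^2\,\varepsilon_2^2\gtrsim\frac{r\log r}{sT}.$$
In this regime the larger error decays no faster than the inverse fourth root of the amount of data.

### 1.3 Related work

**Lower bounds in $\mathcal H_\infty$.** For finite impulse responses, Tu, Boczar, Packard and Recht [TBPR17] show that the optimal rate with fixed inputs is $\varepsilon^{-2}\log r$ rollouts. Tu, Boczar and Recht [TBR18] treat norm estimation, including with adaptive inputs. These models have no feedback, so $\kappa=1$. Lee [Lee20] obtains nearly memory-free rates in $\mathcal H_2$ under observation noise.

**Resonance and input design.** Exact asymptotic formulas show that the variance of an estimated frequency response depends on the pole locations [XL01]. The term $r|A^*|$ in Lemma 5.3 is a finite-sample counterpart. Design under an unknown system is studied in [RWGF07], and the value of adaptivity in [WJ20, CJI25]. Sharp bounds for least squares appear in [ZT26]. These works measure the error of an estimated model.

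**Short rollouts.** The closest result on rollout length is by Tu, Frostig and Soltanolkotabi [TFS22]. They show that testing on a horizon $T'>T$ costs a factor $T'/T$ in regression on covariates from diagonalizable linear dynamics. Their test inputs are random and their regressors are fixed. We have worst-case inputs, an unbounded horizon and predictors of unbounded length. Tsiamis and Pappas [TP21] give exponential lower bounds for parameter recovery in weakly excited systems, whereas Theorem 3.3 concerns prediction.

**Techniques.** Our hard instances use the interpolating polynomials of Candès and Fernandez-Granda [CF14], together with a bound on how they change when a node moves. Lemma 5.5 is a list version of the Assouad and Fano arguments. Correcting an estimate with fresh batches follows the golfing scheme of Gross [Gro11]. Prefiltering to cancel slow modes is used for identification in [SBR19].

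## 2 Problem setting and preliminaries

### 2.1 Problem statement

We write $F(z)=\sum_tf(t)z^t$, so $z$ is the delay. Norms of transfer functions are taken on the unit circle with its uniform probability measure $\mu$. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants.

The system is
$$y(t)=\sum_{l=1}^rg^*(l)x(t-l)+\sum_{l=1}^rh^*(l)y(t-l)+\eta(t),$$
with independent $\eta(t)\sim N(0,1)$. Other noise levels follow by scaling. Put $A^*=1-H^*$, so that $H^*_{\rm unr}=1/A^*$. Let $\mathcal S(r,\kappa)$ be the class of systems with $\|H^*\|_\infty<1$ and $\|1/A^*\|_\infty\le\kappa$.

A *predictor* is a pair $(G,H)$ of real, strictly causal, square-summable filters. Write $A=1-H$. The prediction differs from the conditional mean of $y(t)$ by $y_{\rm err}=e_1*x+e_2*\eta$, where
$$E_1=G-AG^*/A^*,\qquad E_2=1-A/A^*. \tag{1}$$
The predictor is *accurate* if $\|E_1\|_\infty\le\varepsilon_1$ and $\|E_2\|_2\le\varepsilon_2$. These are the two bounds established in [LZ19]. They are equivalent to
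$$\mathbb E\sum_{t\le T'}y_{\rm err}(t)^2\le\varepsilon_1^2\|x\|_2^2+\varepsilon_2^2T'$$
for all horizons $T'$ and all deterministic inputs $x$.

**Problem 2.1.** The learner runs $s$ rollouts from rest. In each it chooses $x(0),\dots,x(T-1)\in[-1,1]$ and sees $y(1),\dots,y(T)$. For every system in $\mathcal S(r,\kappa)$, it must return an accurate predictor with probability at least $2/3$.

A *nonadaptive* learner draws all its inputs in advance. An *adaptive* learner may use every output seen so far, including those of the current rollout.

### 2.2 Connection to the Kalman filter

All our hard instances have $G^*=\gamma z$ for a known $\gamma$. Each is a linear dynamical system with state $(y(t),\dots,y(t-r+1))$, process noise, and no observation noise. Its Kalman predictor is $(G^*,H^*)$. The lower bounds therefore apply to improper learning of Kalman filters.

### 2.3 Preliminaries on control theory

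We use Bernstein's inequality freely: a polynomial or trigonometric polynomial of degree $n$ satisfies $\|P'\|_\infty\le n\|P\|_\infty$. The next two facts are classical (see [Gar07]). They are forms of Bode's waterbed effect and of Kolmogorov's weak-type inequality.

**Lemma 2.2.** Let $F\in\mathcal H_2$ with $F(0)=1$. If $|F|\le t\le1/2$ on a set $B$, then $\|F-1\|_2^2\ge\frac12\mu(B)\log(1/t)$.

*Proof.* Jensen's inequality gives $\int\log|F|\,d\mu\ge0$. Hence
$$\|F-1\|_2^2=\|F\|_2^2-1\ge\int(|F|^2-1-\log|F|^2)\,d\mu.$$
The integrand is nonnegative, and on $B$ it is at least $2\log(1/t)-1\ge\frac12\log(1/t)$. ∎

**Lemma 2.3.** If $\|H^*\|_\infty<1$, then $\mu\{|A^*|\le t\}\le4t$ for all $t>0$.

*Proof.* Since $\operatorname{Re}A^*>0$ on the closed disc, $\operatorname{Re}\frac t{t+A^*}$ is positive and harmonic. Its mean is $t/(1+t)$, and it is at least $1/4$ where $|A^*|\le t$. ∎

## 3 Algorithm and main theorem

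The algorithm first fits a filter of length $r$. This fit is least reliable where $|A^*|$ is small, and Lemma 2.3 says that such frequencies are rare. Multiplying both $G$ and $A$ by a filter $Q$ multiplies $E_1$ by $Q$, so we choose $Q$ to be small at those frequencies.

Let $M_t=(x(t-1),\dots,x(t-r),y(t-1),\dots,y(t-r))^\top$.

> **Algorithm 1 (Learning a notched filter).**
>
> 1. Collect $s$ rollouts with independent uniform $\pm1$ inputs. Let $n_b=\lceil\log_2r\rceil$. Form disjoint batches of sizes $s_0=\lfloor s/2\rfloor$ and $s_i=\lfloor s/(4n_b)+s/2^{i+2}\rfloor$ for $1\le i\le n_b$.
> 2. Let $V_i$ and $Y_i$ be the averages over batch $i$ of $\sum_tM_tM_t^\top$ and $\sum_tM_ty(t)$.
> 3. Set $w=V_0^{-1}Y_0$. For $i=n_b,\dots,1$, update $w\leftarrow w+V_0^{-1}(Y_i-V_iw)$. Let $(G,H)$ have coefficients $w$. If $\kappa\le\varepsilon_2^{-2}$, or if length $r$ is required, return $(G,H)$.
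> 4. Let $\alpha=\varepsilon_2^2/256$ and $\beta=\alpha/\log\kappa$. On the circle, set $q=\min\{1,|A|/\alpha\}$ where $|A|\ge\beta$, and $q=1/\kappa$ elsewhere. Return $(QG,\,1-QA)$, where
> $$Q(z)=\exp\int\frac{2z}{\zeta-z}\log q(\zeta)\,d\mu(\zeta).$$

**Theorem 3.1.** There are absolute constants $r_0,\varepsilon_0$ such that the following holds. Let $r\ge r_0$, $T\ge8r$, $\kappa\ge3$ and $0<\varepsilon_1\le\varepsilon_2\le\varepsilon_0$. Define
$$\rho=\frac rT,\qquad u=\rho\min\{\kappa,\varepsilon_2^{-2}\},\qquad\Phi=\Big(\frac{u+u^2}{\varepsilon_1^2}+u^2\log^2\kappa\Big)\log r.$$

**(a)** Every nonadaptive learner for Problem 2.1 needs $s\gtrsim\Phi$. Algorithm 1 solves the problem when $s\ge C(\Phi+\log^4T)$.

**(b)** Every adaptive learner needs $s\gtrsim\rho(1+u)^2\varepsilon_1^{-2}\log r$. If $\kappa\ge\varepsilon_2^{-10}$, it also needs $s\gtrsim u^2\log^2\kappa\,\log r$.

**(c)** If the predictor must have length at most $r$, then (a) and (b) hold with $u=\rho\kappa$ and the terms containing $\log^2\kappa$ removed.

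When $\kappa<\varepsilon_2^{-10}$ we have $\log\kappa\le10/\varepsilon_1$, so the first term of $\Phi$ dominates. Hence (a) and (b) agree when $\rho\asymp1$.

**Corollary 3.2.** For $8r\le T=O(r)$, the optimal number of rollouts, adaptive or not, is
$$\Theta\big(\min\{\kappa,\varepsilon_2^{-2}\}^2(\varepsilon_1^{-1}+\log\kappa)^2\log r\big)+O(\log^4r).$$

It matters that we charge for burn-in. The system with $A^*=1-(1-1/\kappa)z^r$ takes about $r\kappa$ steps to settle. With rollouts that long, part (c) needs only $O(\varepsilon_1^{-2}\log r+\log^4T)$ of them. The leading term is smaller than in [LZ19] by a factor $\kappa^2$.

The plateau at $\kappa=\varepsilon_2^{-2}$ comes from the assumption $\|H^*\|_\infty<1$. Call a system *stable* if $A^*$ has no zero in the closed disc.

**Theorem 3.3.** Let $8\le p\le r\le T$ be integers. There are two stable systems of length $r$, with noise gain at most $\kappa=2(p/7)^p$ and $\|G^*\|_\infty,\|H^*\|_\infty\le C^p$, such that the following holds. Any adaptive learner that attains $\varepsilon_1=\varepsilon_2=1$ with probability $2/3$ on each needs
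$$sT\gtrsim\Big(\frac{rp}{311\,T}\Big)^{2p}.$$

Take $p=r$. For $T=O(r)$ this gives $s\ge\kappa^{2-o(1)}$ at constant accuracy. For every $T\le r^2/1000$ it gives $s\ge e^{\Omega(r)}$. The proof is in Appendix A.

## 4 Proof sketch

The first three steps give the upper bounds in Theorem 3.1, and the last three give the lower bounds.

**Step 1 (Concentration):** After whitening, the parameter error is $O(\sqrt{\log r/s})$ in each of polynomially many fixed directions.

**Step 2 (Extrapolation):** The functions $A^*E_i$ are polynomials of degree at most $2r$. We bound them at each frequency using only the part of $e_i$ visible within a rollout.

**Step 3 (Notching):** Suppressing the frequencies where $|A^*|\le\alpha$ costs $O(\alpha)$ in $\|E_2\|_2^2$. This replaces $\kappa$ by $\varepsilon_2^{-2}$. Where $|A^*|$ cannot be told from zero, the notch must have depth $1/\kappa$, which produces the $\log\kappa$ term.

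**Step 4 (Placing resonances):** We construct systems with $\Theta(r)$ resonances that can be moved independently.

**Step 5 (Information):** A predictor determines, for each resonance, a list of positions it tolerates. If the lists must be short, then a successful learner needs information of order $\log r$ per resonance.

**Step 6 (Putting it together):** Tolerating several positions forces $|A|$ to be small on a band. The noise budget limits the width and depth of these bands, so the lists are short.

## 5 Proof

### 5.1 Concentration

Let $\Gamma=\mathbb E\sum_{t\le T}M_tM_t^\top$ under random sign inputs. A vector $\Delta\in\mathbb R^{2r}$, viewed as the coefficients of $(G-G^*,H-H^*)$, determines $e_1,e_2$ linearly through (1). Since $\Delta^\top M_t=(e_1*x+e_2*\eta)(t)$,
$$\Delta^\top\Gamma\Delta=\sum_{l=1}^T\big[(T+1-l)e_1(l)^2+(T-l)e_2(l)^2\big]. \tag{2}$$
The first $r$ terms of $e_1$ and $e_2$ determine $\Delta$, so $\Gamma\succ0$. Put $\Sigma_i=\Gamma^{-1/2}V_i\Gamma^{-1/2}$.

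**Lemma 5.1.** If $s_i\ge C\log^3T$, then $\|\Sigma_i-I\|\le1/10$ with probability at least $1-1/T$.

*Proof.* Let $\Sigma$ be the whitened matrix of one rollout, and let $\ell\ge\log T$. Split $e_1$ into $O(\log T)$ blocks according to $T+1-l\in(2^{j-1},2^j]$. Up to time $T$, block $j$ meets only the first $\min\{2^j,T\}$ inputs. Let $X_j$ be the polynomial with those inputs as coefficients.

The norm $\|X_j\|_\infty$ is at most twice the maximum on a grid of $O(T)$ points. Subgaussian tails then give $\|X_j\|_\infty^2\lesssim2^j\ell$, except with probability $e^{-3\ell}$. Treat $e_2$ and $\eta$ in the same way, using the weights $T-l$. Cauchy–Schwarz over the blocks and (2) give
$$\sum_t(\Delta^\top M_t)^2\lesssim\ell\log T\cdot\Delta^\top\Gamma\Delta\quad\text{for all }\Delta.$$
Thus $\mathbb P(\|\Sigma\|>C\ell\log T)\le e^{-\ell}$.

Replace $\Sigma$ by zero when its norm exceeds $\Lambda=3C\log T\log(s_iT)$. This affects the batch with probability at most $T^{-3}$. By the tail bound, it changes the mean $I$ by at most $1/100$ in norm.

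The matrix Chernoff bound [Tro12, Theorem 1.1] applies to $s_i$ independent copies of a positive semidefinite $2r\times2r$ matrix with norm at most $\Lambda$ and such a mean. It says that their average is within $1/10$ of $I$, except with probability $4re^{-cs_i/\Lambda}$. This is at most $T^{-2}$ under our hypothesis. ∎

From now on $\Delta=w-w^*$ is the error after step 3 of the algorithm.

**Lemma 5.2.** Let $s\ge C\log^4T$, and fix at most $r^3$ unit vectors. With probability at least $0.9$, each of them satisfies $|v^\top\Gamma^{1/2}\Delta|\lesssim\sqrt{\log r/s}$.

*Proof.* Let $N_i$ be the average of $\Gamma^{-1/2}\sum_tM_t\eta(t)$ over batch $i$, and let $R_i=I-\Sigma_0^{-1}\Sigma_i$. Unrolling the updates gives
$$\Gamma^{1/2}\Delta=R_1\cdots R_{n_b}\Sigma_0^{-1}N_0+\sum_{i=1}^{n_b}R_1\cdots R_{i-1}\Sigma_0^{-1}N_i.$$
By Lemma 5.1, with probability $0.99$ we have $\|\Sigma_i-I\|\le1/10$ for all $i$, and hence $\|R_i\|\le1/4$. Since $\mathbb E\|N_0\|^2=2r/s_0$ and $4^{-n_b}\le r^{-2}$, the first term is then $O(s^{-1/2})$, except with probability $0.01$.

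For a fixed unit vector $v$, the quantity $s_iv^\top N_i$ is a martingale sum with conditionally Gaussian increments. Their conditional variances add up to $s_iv^\top\Sigma_iv$. The exponential martingale gives
$$\mathbb P\big(|v^\top N_i|\ge\ell/\sqrt{s_i},\ \Sigma_i\preceq2I\big)\le2e^{-\ell^2/4}.$$
The matrix multiplying $N_i$ is independent of batch $i$, so we may apply this bound conditionally on it. Take $\ell=C\sqrt{\log r}$ and a union bound. As $s_i\ge s/2^{i+2}$, the sum contributes at most
$$C\sum_i4^{-i}2^{i/2}\sqrt{\log r/s}\lesssim\sqrt{\log r/s}$$
in each of the given directions. ∎

### 5.2 Extrapolation

**Lemma 5.3.** Let $P$ have degree at most $2r$, and let $e$ be the impulse response of $P/A^*$. For $|\zeta|=1$,
$$|P(\zeta)|^2\le32\,r\,(|A^*(\zeta)|+\rho)\sum_{l\le T/2}|e(l)|^2.$$

*Proof.* Let $L=\lfloor\min\{2r/|A^*(\zeta)|,\,T/4\}\rfloor$, so $L\ge r$. Let $\psi$ be the trapezoid that equals $1$ on $[0,2r]$ and falls linearly to $0$ at $-L$ and at $2r+L\le T/2$. Put $f(t)=\psi(t)\zeta^t$ and $F(z)=\sum_tf(t)z^{-t}$.

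The coefficients of $P$ are $a^**e$, so
$$P(\zeta)=\sum_{0\le l\le T/2}e(l)\sum_ja^*(j)f(l+j).$$
The inner sums are Fourier coefficients of $A^*F$. By Cauchy–Schwarz it suffices to bound $\|A^*F\|_2^2$.

Bernstein's inequality for $H^*$ gives $|A^*(z)|\le|A^*(\zeta)|+r|z-\zeta|$. Also $\|F\|_2^2\le4L$, and $\|(z-\zeta)F\|_2^2=\sum_t|\psi(t+1)-\psi(t)|^2=2/L$. Therefore
$$\|A^*F\|_2^2\le8L|A^*(\zeta)|^2+4r^2/L\le20r|A^*(\zeta)|+32r^2/T.\qquad∎$$

We apply the lemma to
$$P_1=A^*E_1=A^*(G-G^*)+G^*(H-H^*),\qquad P_2=A^*E_2=H-H^*.$$
The real and imaginary parts of $P_i(e^{i\theta})$ each have the form $\mathbf p(\theta)^\top\Gamma^{1/2}\Delta$. Here $\mathbf p$ is deterministic, and its coordinates are real trigonometric polynomials of degree at most $2r$. Lemma 5.3 and (2) give $\|\mathbf p(\theta)\|^2\le64\rho(|A^*(e^{i\theta})|+\rho)$.

The derivative of a coordinate of $\mathbf p/\|\mathbf p\|$ has a numerator of degree at most $6r$. So each coordinate has $O(r)$ intervals of monotonicity, and the normalized curve consists of $O(r)$ arcs of total length $O(r^2)$. It therefore has an $r^{-1/2}$-net of size $O(r^{5/2})$.

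Apply Lemma 5.2 to the four nets and to the standard basis. The basis gives $\|\Gamma^{1/2}\Delta\|\lesssim\sqrt{r\log r/s}$, which controls the error of passing to the net. With probability $0.9$, everywhere on the circle,
$$|A^*E_i|^2\le\nu\rho(|A^*|+\rho)\quad(i=1,2),\qquad\nu=\frac{C\log r}s. \tag{3}$$
In particular $\|E_i\|_\infty^2\le\nu(\rho\kappa+\rho^2\kappa^2)$. This proves the upper bound in (c), and the upper bound in (a) when $\kappa\le\varepsilon_2^{-2}$.

### 5.3 Notching

Let $\kappa>\varepsilon_2^{-2}$, so that $\rho/\alpha\asymp u$ and $\rho/\beta\asymp u\log\kappa$. Since $u\log\kappa\le1+u^2\log^2\kappa$, the assumption on $s$ gives
$$\nu\Big(\frac\rho\alpha+\frac{\rho^2}{\alpha^2}\Big)\le\frac{\varepsilon_1^2}{64},\qquad\nu\Big(\frac\rho\beta+\frac{\rho^2}{\beta^2}\Big)\le\frac1{16}. \tag{4}$$
The second inequality and (3) give $|A-A^*|\le(|A^*|+\beta)/4$. We use this twice.

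First, $|A|\ge\beta$ implies $|A|\le2|A^*|$. Since also $1/\kappa\le|A^*|$, we have $q\le\min\{1,2|A^*|/\alpha\}$ everywhere. By (3) and (4),
$$q^2|E_i|^2\le4\nu(\rho/\alpha+\rho^2/\alpha^2)\le\varepsilon_1^2/16.$$

Second, for $t\ge\beta$, the inequality $|A|\le t$ implies $|A^*|\le2t$. Lemma 2.3 then gives $\mu\{|A|\le t\}\le8t$, so
$$\mathcal I:=\int\log\frac1q\,d\mu\le\int_\beta^\alpha\mu\{|A|\le t\}\frac{dt}t+8\beta\log\kappa\le16\alpha.$$

The outer function $Q$ has real coefficients, $Q(0)=1$, and $|Q|=e^{\mathcal I}q$ almost everywhere on the circle. Thus $\|QE_i\|_\infty\le\varepsilon_1/2$ and
$$\|Q-1\|_2^2=\|Q\|_2^2-1\le e^{2\mathcal I}-1\le\varepsilon_2^2/4.$$
By (1), the returned predictor has errors $QE_1$ and $(1-Q)+QE_2$. It is therefore accurate, which finishes the upper bounds.

### 5.4 Placing resonances

Let $m=\lfloor r/2\rfloor$. For an angle $\theta$, let $|\theta|$ be its distance to $2\pi\mathbb Z$. Call a nonempty set $\Theta$ of pairs of angles $\pm\phi$ *admissible* if its elements, the *nodes*, are at least $D/m$ apart. Define
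$$d(\theta)=\min\{1,m\operatorname{dist}(\theta,\Theta)\},\qquad b(\theta)=\frac1{1+m^2|\theta|^2/D^2},\qquad b_\phi(\theta)=b(\theta-\phi)+b(\theta+\phi).$$

**Lemma 5.4.** For a large enough absolute constant $D$, each admissible $\Theta$ has a real polynomial $U_\Theta$ of degree less than $2m$, vanishing at $z=0$, with the following properties on $z=e^{i\theta}$.

1. At each node, $U_\Theta=1$ and $\partial_\theta U_\Theta=im$. Everywhere, $|U_\Theta|\le1-c\,d(\theta)^2$.
2. If an admissible $\Theta'$ is obtained by moving one pair $\pm\phi$ by at most $\delta/m$, with $\delta\le1$, then $|U_\Theta-U_{\Theta'}|\lesssim\delta\,b_\phi(\theta)$.

*Proof.* The Fejér kernel $J(\theta)=\big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\big)^2$ has degree $m-1$, with $J(0)=1$ and $J''(0)=-(m^2-1)/6$. It satisfies the standard bounds
$$0\le J\le1-c\min\{1,m^2|\theta|^2\},\qquad|J^{(l)}|\lesssim\frac{m^l}{1+m^2|\theta|^2}\quad(l\le3).$$
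Let $\tilde J=mJ'/J''(0)$. We seek
$$W(\theta)=\sum_{\phi\in\Theta}\big[a_\phi J(\theta-\phi)+\tilde a_\phi\tilde J(\theta-\phi)\big]$$
whose *data* $(W(\phi),W'(\phi)/m)$ equal $(e^{-im\phi},0)$ at every node.

The map from coefficients to data is $I+B$. The matrix $B$ has zero diagonal blocks, and its other $2\times2$ blocks have norm at most $CD^{-2}b(\phi-\phi')$. Separation gives
$$\sum_{\phi\in\Theta}b(\theta-\phi)\le C,\qquad\sum_{\phi\in\Theta}b(\theta-\phi)b(\phi-\theta')\le Cb(\theta-\theta'). \tag{5}$$
For the second bound, note that one factor in each term is at most $4b(\theta-\theta')$. None of these constants depends on $D$. Hence $B$ has norm $O(D^{-2})$ in the maximum norm, and also in the maximum norm weighted by $1/b_\phi$.

For large $D$ the solution is therefore unique, with $(a_\phi,\tilde a_\phi)=(e^{-im\phi},0)+O(D^{-2})$. Uniqueness gives $W(-\theta)=\overline{W(\theta)}$. So $U_\Theta(e^{i\theta})=e^{im\theta}W(\theta)$ is a real polynomial with the required values and derivatives.

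On the arc of points whose nearest node is $\phi$, consider $R(\xi)=e^{im\phi}W(\phi+\xi)-J(\xi)$. It satisfies
$$|R|\le CD^{-2},\qquad|R''|\le Cm^2D^{-2},\qquad R(0)=R'(0)=0.$$
Thus $|R|\le CD^{-2}d^2$, and property 1 follows for large $D$. Fix such a $D$.

For property 2, let $W_1$ be the solution for $\Theta'$. Form $W_2$ by keeping the coefficients of $W_1$ and moving the kernels back to $\pm\phi$. The mean value theorem gives
$$|W_2-W_1|+|W_2'-W_1'|/m\lesssim\delta b_\phi.$$
The data of $W_1-W$ vanish at the unmoved nodes, and are $O(\delta)$ at $\pm\phi$ by Bernstein's inequality. So $W_2-W$ is a combination of the kernels for $\Theta$ whose data are $O(\delta b_\phi)$. By the weighted bound on $B$, its coefficients are $O(\delta b_\phi)$. Now (5) gives $|W_2-W|\lesssim\delta b_\phi$. ∎

**The hard family.** Let $n=\lfloor m/(2D)\rfloor$. Fix a height $k\in[2,\kappa]$, a gain $\gamma>0$, a finite set $\Omega\subset[0,\delta]$ with $\delta\le1$, and an offset $\omega\in[0,2D/m)$. Put $\omega_j=\omega+2Dj/m$ for $1\le j\le n$.

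For $v\in\Omega^n$, the nodes $\pm(\omega_j+v_j/m)$ are admissible. Let $U_v$ and $d_v$ be the corresponding functions. System $v$ is
$$G^*=\gamma z,\qquad A^*=A_v:=1-(1-1/k)U_v.$$
It belongs to $\mathcal S(r,\kappa)$.

At a node $\phi$, Taylor's theorem and Bernstein's inequality give, for $\operatorname{Im}\xi\ge0$,
$$\big|A_v(e^{i(\phi+\xi)})-1/k+i(1-1/k)m\xi\big|\le2m^2|\xi|^2. \tag{6}$$
It follows that, for $0\le\tau\le c/m$,
$$|A_v(e^{i\theta-\tau})|\asymp1/k+m\tau+d_v(\theta). \tag{7}$$
Indeed, if $d_v(\theta)\le1/16$, then $m|\xi|\le1/8$ for the nearest node. The linear approximation in (6) has modulus at least $\max\{1/k,m|\xi|/2\}$, and the remainder is at most $m|\xi|/4$. If $d_v(\theta)>1/16$, then $|U_v(e^{i\theta})|\le1-c$, and moving inward changes $U_v$ by at most $2m\tau$.

### 5.5 Information

Let $\mathbb P_v$ be the law of the whole experiment under system $v$. Draw $v\in\Omega^n$ and $j\in[n]$ uniformly, and form $v'$ by resampling coordinate $j$. Set
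$$\mathcal K=\mathbb E\,\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'}).$$
For a predictor, let $L_j\subseteq\Omega$ be the set of $j$th coordinates of the systems in the family for which it is accurate. We say that *lists are short* if every predictor has $\frac1n\sum_j|L_j|\le\frac34|\Omega|$.

**Lemma 5.5.** If lists are short, then any learner solving Problem 2.1 has $\mathcal K\ge\frac16\log n-\log2$.

*Proof.* Take the lists of the returned predictor. Let $\mathcal E$ be the event that $v_i\in L_i$ for all $i$ and $v'_j\notin L_j$.

Suppose the experiment is run on $v$. Then $(j,v_j')$ is independent of $v$ and the lists, so $\mathcal E$ has probability at least $\frac23\cdot\frac14$.

Suppose instead that it is run on $v'$. Then $j$ is independent of $v'$ and the lists. On $\mathcal E$, it is the only index $i$ with $v_i'\notin L_i$. So $\mathcal E$ has probability at most $1/n$.

The divergence between these two joint laws is $\mathcal K$. Apply the data processing inequality to the indicator of $\mathcal E$. ∎

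**Lemma 5.6.** Let $\lambda=1/k+\rho$. For every adaptive learner and every offset,
$$\mathcal K\lesssim\frac{s\delta^2}\rho\Big(\frac1\lambda+\frac{\gamma^2}{\lambda^2}\Big).$$
If the learner is nonadaptive and $\delta\le1/k$, then some offset gives $\mathcal K\lesssim s\delta^2(1+\gamma^2)/(\rho\lambda)$.

*Proof.* Let $F=(A_v-A_{v'})/A_v$. Under $\mathbb P_v$, the difference between the two conditional means of $y(t)$ is the response of $F$ to $\gamma x(t-1)+\eta(t)$. By the chain rule, $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})$ is half the expected sum of squares of this response, over all rollouts and all $t\le T$.

Take $\tau=c/T$. The weights $e^{-2\tau t}$ are bounded below for $t\le T$, so Parseval's identity gives
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\lesssim\int|F(e^{i\theta-\tau})|^2\,(sT+\gamma^2\Psi_v(\theta))\,d\mu.$$
Here $\Psi_v(\theta)=\mathbb E_v\sum_{\rm rollouts}|X(e^{i\theta-\tau})|^2$, and $\int\Psi_v\,d\mu\le sT$.

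The Poisson integral of $b$ at radius $e^{-\tau}$ is $O(b)$. To see this for $m|\theta|\ge1$, split the integral at displacement $|\theta|/2$. The near part is at most $4b(\theta)$, and the far part is $O(\tau/(m|\theta|^2))$. For $m|\theta|<1$ the claim is immediate.

Hence property 2 of Lemma 5.4 also holds at radius $e^{-\tau}$. Averaging over $j$ and the resampled coordinate, and using (5) and (7), we get
$$\mathcal K\lesssim\frac{\delta^2}r\,\mathbb E\int\frac{sT+\gamma^2\Psi_v}{(\lambda+d_v)^2}\,d\mu. \tag{8}$$
The function $(\lambda+d_v)^{-2}$ has integral $O(1/\lambda)$ and maximum $1/\lambda^2$. This proves the first claim.

For a nonadaptive learner, $\Psi_v$ depends on neither $v$ nor $\omega$. If $\delta\le1/k$, then $\lambda+d_0\le2(\lambda+d_v)$. For $\theta\in[0,\pi]$,
$$d_0(\pm\theta)\ge\min\{1,\,m\operatorname{dist}(\theta-\omega,(2D/m)\mathbb Z)\}.$$
So the average of $(\lambda+d_0(\theta))^{-2}$ over $\omega$ is $O(1/\lambda)$ for every $\theta$. Averaging (8) over $\omega$ proves the second claim. ∎

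### 5.6 Putting it together

It remains to choose parameters for which lists are short. A predictor that is accurate for no system in the family has empty lists. So fix a predictor that is accurate for some $v^\circ$. Whenever it is accurate for two systems $v,v'$, subtracting the two expressions for $E_1$ gives
$$\gamma|A|\,|1/A_v-1/A_{v'}|\le2\varepsilon_1\quad\text{almost everywhere}. \tag{9}$$
Below, $c_0$ is chosen small, then $C_1,C_2$ large, and then $\varepsilon_0$ small.

**Small shifts.** Take $\gamma=1$, $\delta=C_1\varepsilon_1/k\le c_0/k$ and $\Omega=\{0,\delta\}$. Let $I_j$ be the interval $|\theta-\omega_j|\le c_0/(mk)$. By (7), $|A_v|\asymp1/k$ on $I_j$ for all $v$.

Call $j$ *ambiguous* if $|L_j|=2$. It suffices to show that at most $n/2$ indices are ambiguous.

If $j$ is ambiguous, the predictor is accurate for some $v,v'$ with $v_j\ne v'_j$. By (6), $|A_v-A_{v'}|\ge\delta/4$ at the $j$th node of $v$. Changing coordinates one at a time, Lemma 5.4 and (5) give $\|A_v-A_{v'}\|_\infty\lesssim\delta$. Bernstein's inequality then gives $|A_v-A_{v'}|\ge\delta/8$ throughout $I_j$. By (9),
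$$|A|\lesssim\frac1{C_1k}\quad\text{on }I_j. \tag{10}$$

*Predictors of any length.* By (10), $|1-A/A_{v^\circ}|\ge1/2$ on each ambiguous $I_j$. More than $n/2$ ambiguous indices would force $\varepsilon_2^2\gtrsim1/k$. So lists are short for $k=\min\{\kappa,c\varepsilon_2^{-2}\}$.

*Predictors of length $r$.* Take $k=\kappa$ and let $Z=A-A_{v^\circ}$. It has degree at most $r$, and $\|Z\|_2\le2\varepsilon_2$. By (6), the values of $A_{v^\circ}$ at the endpoints of $I_j$ differ by at least $c_0/(2k)$. If $j$ is ambiguous, (10) shows that those of $Z$ differ by at least $c_0/(4k)$. Thus $|\partial_\theta Z|\ge m/8$ somewhere in $I_j$.

The large sieve [Mon78] states that $\sum_j|P(e^{i\theta_j})|^2\lesssim r\|P\|_2^2$ when $\deg P\le r$ and the angles are $1/r$-separated. Apply it to $\partial_\theta Z$, whose norm is at most $2r\varepsilon_2$. The number of ambiguous indices is $O(r\varepsilon_2^2)$, which is less than $n/2$.

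In both cases $\rho k\asymp u$, and Lemma 5.5 gives $\mathcal K\gtrsim\log r$. For nonadaptive and adaptive learners respectively, Lemma 5.6 yields
$$s\gtrsim\frac{\rho\lambda k^2}{\varepsilon_1^2}\log r\asymp\frac{u+u^2}{\varepsilon_1^2}\log r,\qquad s\gtrsim\frac{\rho\lambda^2k^2}{\varepsilon_1^2}\log r\asymp\frac{\rho(1+u)^2}{\varepsilon_1^2}\log r.$$

**Large shifts.** Suppose $\kappa\ge\varepsilon_2^{-10}$. Take
$$k=\kappa,\qquad\gamma=\kappa^{-1/2},\qquad\delta=C_2\varepsilon_2^2/\log\kappa,\qquad\Omega=[0,\delta]\cap\kappa^{-1}\mathbb Z.$$
Then $\delta\ge\kappa^{-1/5}/\log\kappa$, so $\delta\kappa$ is large. Call $j$ *crowded* if $|L_j|>|\Omega|/2$. Again it suffices to show that at most $n/2$ indices are crowded.

Let $j$ be crowded and $a\in L_j$. Some $a'\in L_j$ has $|a-a'|\ge\delta/5$. Choose systems $v,v'$ for which the predictor is accurate, with $v_j=a$ and $v'_j=a'$. On the interval
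$$|\theta-\omega_j-a/m|\le1/(2m\kappa),$$
estimate (7) gives $|A_v|\lesssim1/\kappa$ and $|A_{v'}|\gtrsim\delta$. So (9) gives $|A|\lesssim\kappa^{-1/2}$ there.

As $a$ ranges over $L_j$, these intervals cover length at least $\delta/(2m)$. Delete the points within $\delta/(8m)$ of the $j$th node of $v^\circ$. The remaining set has length at least $\delta/(4m)$, and on it
$$|A/A_{v^\circ}|\le C\kappa^{-1/2}/\delta\le\kappa^{-1/4}.$$
If more than $n/2$ indices were crowded, Lemma 2.2 would give $\varepsilon_2^2\gtrsim\delta\log\kappa=C_2\varepsilon_2^2$. This is false for large $C_2$, so lists are short.

Since $\gamma^2\le\lambda$ and $\rho\le\lambda$, Lemmas 5.5 and 5.6 give, even for adaptive learners,
$$s\gtrsim\rho^2\delta^{-2}\log r\asymp u^2\log^2\kappa\,\log r.$$
For $\kappa<\varepsilon_2^{-10}$ this term is dominated by the first term of $\Phi$. The proof of Theorem 3.1 is complete. ∎

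## 6 Conclusion and further directions

For rollouts of length $\Theta(r)$, the quadratic dependence on the noise gain in [LZ19] is necessary when $\kappa\le\varepsilon_2^{-2}$ or when the predictor has length $r$. For larger $\kappa$, a longer predictor can spend its noise budget on robustness. No bound holds uniformly in $\kappa$, even with adaptive inputs.

Three questions remain. We have not matched the adaptive lower bound when $T\gg r$. We do not know whether the additive $\log^4T$ can be removed. Finally, our lower bounds concern linear time-invariant predictors, and it would be interesting to quantify the gain from predictors that keep learning at test time.

## A Stability alone is not enough

*Proof of Theorem 3.3.* In this appendix let $m=\lfloor r/p\rfloor$, $\beta=7/p$ and $\gamma=6(2e)^p$. Both systems have $G^*=\gamma z$, and their polynomials $A^*$ are
$$A_0=(1-(1-\beta)z^m)^p,\qquad A_1=A_0+\tfrac12\beta^pz.$$
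On the closed disc, $|A_0|\ge\beta^p$ and $\frac12\le|A_1/A_0|\le\frac32$. So both systems are stable and satisfy the stated norm bounds.

**No predictor is accurate for both.** The set $B=\{|1-z^m|\le\beta\}$ has measure at least $\beta/\pi$, and $|A_1|\le\frac32(2\beta)^p$ on it. If a predictor were accurate for both systems, the subtraction in (9) would give
$$|A/A_0|\le\frac{4|A_1|}{\gamma\beta^p}\le e^{-p}\quad\text{on }B.$$
Lemma 2.2 would then give $\|1-A/A_0\|_2^2\ge7/(2\pi)>1$, a contradiction. The two laws of the experiment are therefore at total variation distance at least $1/3$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge2/9$.

**The systems are hard to distinguish.** Since $mp\ge r/2$ and $T\ge r$, the coefficients of $(A_0-A_1)/A_0$ up to time $T$ have $\ell^1$ norm at most
$$\beta^p\binom{\lfloor T/m\rfloor+p}p\le\Big(\frac{3e\beta T}r\Big)^p.$$
The chain rule used in Lemma 5.6 and Young's convolution inequality give
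$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim sT\gamma^2\Big(\frac{3e\beta T}r\Big)^{2p}=36\,sT\Big(\frac{42e^2T}{rp}\Big)^{2p}.$$
As $42e^2<311$, the theorem follows. ∎
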